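# Every Pool Can Be Learned: The Exact Minimax Regret of Pricing to Arbitrary Poisson Customers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the **pool** model of dynamic pricing, unit-demand customers check the price at Poisson times and leave once they buy. Existing learning guarantees require finitely many valuations and a known monitoring rate shared by all customers. Without these assumptions it is unclear whether a seller can learn within one season. However brief a trial discount is, some customers may be fast enough to take it, and they do not come back.

We show that learning is always possible and determine its cost. For $n$ customers with arbitrary valuations in $[0,1]$ and arbitrary unknown rates, the minimax regret is
$$\Big(\frac{2\pi^2}{3}+o(1)\Big)\frac{n}{(\ln\ln n)^2}.$$
The upper bound is attained by a single policy that knows nothing about the market, not even its size. For any fixed menu of $k\ge2$ prices, the minimax regret is $n(\ln n)^{-1/(k-1)+o(1)}$.

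## 1 Introduction

Consider a retailer who tests a discount on a coat for one afternoon and sells it briskly. The buyers may be a few bargain hunters who check the price every day, in which case a short clearance at the end of the season will reach all of them. They may instead be the first of a large crowd of occasional visitors, in which case the price should stay low. The test also has a lasting cost, because some buyers would have paid full price the next day.

[Cui et al., 2023] introduced the pool model for such markets, as an alternative to the usual **stream** of i.i.d. customers. Their seller knows the size of the pool, its $k$ possible valuations, and the common rate at which customers monitor the price. This removes both difficulties in the example. The speed of sales reveals the size of a segment, and a short test affects few customers. In retail data, however, monitoring behavior varies substantially across customers and is related to price sensitivity [Moon et al., 2018].

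We therefore let every customer have her own valuation and her own rate, with no restriction on the rates or on their relation to the valuations. The stream model is then a limiting case, with very many customers who each visit very rarely. We ask whether one policy can be nearly optimal in all of these markets.

### 1.1 Our contribution

1. **A Policy for Every Pool.** Let $N$ be the expected number of customers who visit during the season. We give a policy with no inputs whose regret is at most $(2\pi^2/3+o(1))N/(\ln\ln N)^2$; see Theorem 4.1.

   a) **Streams and Pools Together.** The bound does not depend on the total number of customers, so it is uniform over pools, approximations of streams, and their mixtures.

   b) **A Fully Informed Benchmark.** The bound also holds against adaptive policies that know the instance; see Proposition 3.2.

2. **Optimality of the Constant.** No policy improves on $2\pi^2/3$, even if it knows the number of customers; see Theorem 5.1.

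3. **The Exponent for $k$ Prices.** For every fixed menu, the minimax regret lies between constant multiples of $n(\ln n)^{-1/(k-1)}$ and $n(\ln\ln n/\ln n)^{1/(k-1)}$; see Theorems 4.2 and 5.2. We do not close the remaining factor $(\ln\ln n)^{1/(k-1)}$.

These rates describe what can be learned without assumptions. They are too slow to serve as numerical guarantees for markets of realistic size.

### 1.2 Related Work

**Pricing in the stream model.** For streams, regret is polynomially sublinear even without a parametric demand model [Kleinberg and Leighton, 2003, Besbes and Zeevi, 2009]. In those models an experiment does not change the valuations of later customers.

**Pricing to a pool.** The closest work is [Cui et al., 2023]. For a common known rate, they show that markdowns are optimal among non-adaptive policies and give a learn-then-earn policy with regret $\tilde O(kn^{3/4})$. Their revised version improves this to $\tilde O(k^{2/3}n^{2/3})$. We use their benchmark and their learn-then-earn outline, and Lemma 3.1(a) extends their monotonicity result. Learning with a depleting market is also studied for forward-looking customers [Birge et al., 2025] and under Bass diffusion [Agrawal et al., 2021]. Neither covers unrestricted monitoring rates.

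**Predicting the unseen.** Forecasting a season's buyers from a short test resembles the unseen species problem [Good and Toulmin, 1956], in which one can extrapolate by a logarithmic factor and no further [Orlitsky et al., 2016]. We implement this extrapolation with the Chebyshev approximation of monomials [Newman and Rivlin, 1976, Sachdeva and Vishnoi, 2013]. For its converse we use moment matching, as in [Wu and Yang, 2019]. The new problem here is to find the cheapest way of running the test. Our solution uses a random shift on a logarithmic scale, a device familiar from online search [Kao et al., 1996].

## 2 Formulation

A seller with unlimited supply posts a price from a set $\mathcal P$ at each time in $[0,1]$. Either $\mathcal P=[0,1]$, or $\mathcal P$ is a *menu* $p_1>\dots>p_k$ in $(0,1]$ with $k\ge2$. An instance $\mathcal I$ is a finite list of customer types $(v_j,\lambda_j)\in\mathcal P\times[0,\infty)$. Customer $j$ visits according to an independent Poisson process of rate $\lambda_j$. At her first visit with price at most $v_j$, she buys and leaves. The seller observes only the times of sales.

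Write $g_\lambda(t)=1-e^{-\lambda t}$. The *reach* of the instance is $N=\sum_j g_{\lambda_j}(1)$. It is at most the number of customers, and
$$\sum_j\min(1,\lambda_j)\le 2N.\tag{1}$$

### 2.1 Policies, Revenue, and Benchmarks

A policy is a price process $X=(X_t)$ that is predictable with respect to the sales history and a private random seed. Its expected revenue is $\mathrm{Rev}(X,\mathcal I)$. Let $\mathrm{OPT}(\mathcal I)$ be the supremum of expected revenue over deterministic price paths. The regret of $X$ on $\mathcal I$ is $\mathrm{OPT}(\mathcal I)-\mathrm{Rev}(X,\mathcal I)$, and the minimax regret is
$$\mathrm{Regret}_n(\mathcal P)=\inf_X\sup_{|\mathcal I|=n}\big(\mathrm{OPT}(\mathcal I)-\mathrm{Rev}(X,\mathcal I)\big).$$

We use a standard consequence of the multivariate time change theorem [Brown and Nair, 1988]. Give each customer a clock that is switched on and off predictably and stays on after time $1$. Record its reading at her first visit made while it is on. These readings are independent $\mathrm{Exp}(\lambda_j)$ variables, independent of the seed.

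In particular, call the time spent so far at prices at most $v_j$ the *exposure* of customer $j$. She buys when her exposure reaches an independent *threshold* $E_j\sim\mathrm{Exp}(\lambda_j)$. The types, thresholds and seed determine the whole history.

## 3 Preliminaries

### 3.1 Known Demand

For a deterministic path $x$, let $\mu(B)$ be the time it spends at prices in the set $B$. Let $F_{v,\lambda}(x)$ be the expected payment of type $(v,\lambda)$, and define
$$R_{v,\lambda}(\mu)=\int_0^v g_\lambda(\mu[y,v])\,dy .$$

**Lemma 3.1 (Revenue of a Path).** *Write $\mu=\mu'+\mu''$, where $\mu'$ comes from an initial segment of $x$. Put $\phi(y)=e^{-\lambda\mu'[y,v]}-e^{-\lambda\mu'[0,v]}$. Then:*

*(a) $F_{v,\lambda}(x)\le R_{v,\lambda}(\mu)$, with equality if $x$ is non-increasing.*

*(b) $R_{v,\lambda}(\mu)-F_{v,\lambda}(x)\ge\int_0^v\phi(y)\,g_\lambda(\mu''[y,v])\,dy$.*

*(c) $v-F_{v,\lambda}(x)\ge\int_0^v\phi(y)\,dy$.*

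*Proof.* Fix $y\in(0,v]$. The customer pays at least $y$ only if she visits at a price in $[y,v]$. For non-increasing paths the converse also holds. Integrating over $y$ gives (a).

With probability $\phi(y)$, the initial segment contains a visit at a price below $y$ and no visit at a price in $[y,v]$. She then pays less than $y$, which gives (c). Independently, she visits later at a price in $[y,v]$ with probability $g_\lambda(\mu''[y,v])$, which gives (b). □

We identify a measure $\mu$ with its non-increasing path and call it a *markdown*. For a set $J$ of customers, let $V(J,T)$ be the supremum of $\sum_{j\in J}R_{v_j,\lambda_j}(\mu)$ over markdowns of length $T$. Then $\mathrm{OPT}(\mathcal I)=V(\mathcal I,1)\le N$. The function $R_{v,\lambda}$ is monotone in $\mu$, and concavity of $g_\lambda$ gives
$$R_{v,\lambda}(\theta\mu)\ge\theta R_{v,\lambda}(\mu)\qquad(0\le\theta\le1).\tag{2}$$

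### 3.2 Adaptivity of the Benchmark

The next result shows that all our bounds are unchanged if the benchmark may adapt to sales.

**Proposition 3.2 (Adaptivity Gap).** *Let $N\ge1$. Every policy, even one that knows $\mathcal I$, earns at most $\mathrm{OPT}(\mathcal I)+O(N^{2/3})$ if $\mathcal P=[0,1]$, and at most $\mathrm{OPT}(\mathcal I)+4\sqrt{kN}$ for a menu.*

*Proof.* Let $\mathcal P=[0,1]$. Round the prices and valuations down to multiples of $1/K$, obtaining $\tilde X$ and $\tilde v_j$. Let $\tilde\mu$ be the occupation measure of $\tilde X$. Rounding the actual payments down in the same way costs at most $N/K$ in expectation.

For each $y$, run the clock of customer $j$ while $\tilde X\in[y,\tilde v_j]$, and let $E_j^y$ be the reading defined in Section 2.1. The rounded revenue is at most
$$\int_0^1\sum_{j:\tilde v_j\ge y}\mathbf 1\big(E^y_j\le\tilde\mu[y,\tilde v_j]\big)\,dy.$$
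Consider a class of customers with the same $\tilde v_j$ and with reach $N'$. Symmetrization and Doob's inequality give
$$\mathbb E\sup_{t\le1}\Big|\sum_j\big(\mathbf 1(E_j^y\le t)-g_{\lambda_j}(t)\big)\Big|\le4\sqrt{N'}.$$
Replacing each indicator by $g_{\lambda_j}(\tilde\mu[y,\tilde v_j])$ leaves at most $\sum_jR_{v_j,\lambda_j}(\tilde\mu)\le\mathrm{OPT}(\mathcal I)$. The total error is at most $N/K+4\sqrt{(K+1)N}$, and we take $K=\lceil N^{1/3}\rceil$. A menu has $k$ classes and needs no rounding. □

## 4 Adaptive Policy

This section proves the following two results.

**Theorem 4.1 (Every Pool Can Be Learned).** *For $\mathcal P=[0,1]$, there is one policy whose regret on every instance of reach $N$ is at most*
$$\Big(\frac{2\pi^2}{3}+o(1)\Big)\frac{N}{(\ln\ln N)^2},$$
*where the $o(1)$ term depends only on $N$ and vanishes as $N\to\infty$.*

**Theorem 4.2 (Upper Bound for a Menu).** *For a fixed menu of $k$ prices,*
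$$\mathrm{Regret}_n(\mathcal P)=O\big(n(\ln\ln n/\ln n)^{1/(k-1)}\big).$$

We first describe the idea. A test of length slightly above $1/\ln n$ suffices to forecast the season. Before running it, we lower the price at an accelerating pace, so that fast customers buy close to their valuations. Slow customers miss the descent altogether. The remaining loss comes from customers whose rates match its time scale, so we choose that scale at random.

In Sections 4.1 and 4.2, the instance has reach at most $n$, and the policy is given an integer $m$ with
$$\tfrac15\ln n\le m\le2\ln n.\tag{3}$$
We take $n$ large, and all estimates are uniform over such instances and $m$. Set
$$d=\lfloor m/8\rfloor,\qquad s_0=\frac{32\ln d}{d},\qquad C=\lceil e^{5m}\rceil .$$
Thus $e^d\le n^{1/4}$ and $C\ge n$.

### 4.1 Measuring the Pool

Fix a grid $q_1>\dots>q_K$ with $K\le m$. For a menu the grid is $\mathcal P$. For $[0,1]$ it is $q_i=1-i/K$. A customer is in *class* $i$ if $q_i$ is the highest grid price she accepts.

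**The test.** The procedure $\mathrm{Measure}(s)$ divides a period of length $s$ into equal blocks $0,\dots,d$, and each block into $C$ equal cycles. A cycle consists of $2K$ equal slots with prices
$$q_1,\ q_2,\ \dots,\ q_K,\ q_K,\ \dots,\ q_K.$$
Class $i$ accepts $w_i=2K-i+1$ slots per cycle, so its exposure per block is
$$h_i=\frac{s}{d+1}\cdot\frac{w_i}{2K}\in\Big[\frac{s}{2(d+1)},\frac{s}{d+1}\Big].$$
Let $D_{i,r}$ count the sales in the $i$-th slots of the cycles of block $r$, with $D_{0,r}=0$. Put $\hat y_{i,r}=w_i(D_{i,r}-D_{i-1,r})$.

**The forecast.** Let $T_a$ be the Chebyshev polynomial of degree $a$, and let $Z_M$ be a sum of $M$ independent uniform signs. Then $z^M=\mathbb E\,T_{|Z_M|}(z)$ [Sachdeva and Vishnoi, 2013, Lemma 3.1]. Put $P_M(z)=\mathbb E\,T_{\min(|Z_M|,d)}(z)$. Since $P_M(1)=1$, we can write
$$z\big(z^d-P_M(z)\big)=\sum_{r=1}^dc_{M,r}\,z^r(1-z).\tag{4}$$
Up to sign, each $c_{M,r}$ is a partial sum of the coefficients of $P_M$. By the Chebyshev recurrence, the absolute coefficients of $T_a$ sum to at most $(1+\sqrt2)^a$. Hence $|c_{M,r}|\le e^d$. For $t\in[0,1]$, define
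$$\hat G_i(t)=\sum_{r=1}^dc_{M,r}\,\hat y_{i,r},\qquad M=d+\lfloor t/h_i\rfloor .$$
This estimates $G_i(t)=\sum_j g_{\lambda_j}(t)$, where the sum runs over the class-$i$ customers who remain after the test.

**Lemma 4.3 (Forecast Error).** *If $s_0\le s\le1$, then*
$$\mathbb E\sum_{i=1}^K\sup_{t\le1}|\hat G_i(t)-G_i(t)|=O(n/\ln n).$$

*Proof.* Condition on the history before the test, and consider only the customers then present. For $j$ in class $i$, put $z_j=e^{-\lambda_jh_i}$. The expected number of class-$i$ sales in block $r$ is $y_{i,r}=\sum_{j\in\text{class }i}z_j^r(1-z_j)$.

*Separating the classes.* A customer's probabilities of buying in her successive acceptable slots are non-increasing and sum to at most $1$. After block $0$, each is therefore at most $1/C$. Each is also at most $\lambda_j/C$, since a slot has length at most $1/C$.

Fix a block $r\ge1$ and two acceptable slot positions. Their occurrences alternate, so her total purchase probabilities at these positions differ by at most $\min(1,\lambda_j)/C$. Up to an error of $w_i\min(1,\lambda_j)/C$, she therefore contributes $z_j^r(1-z_j)$ to $\mathbb E\hat y_{i,r}$ if she is in class $i$, and zero otherwise. By (1), the bias of $\hat y_{i,r}$ is at most $4K$.

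The difference $D_{i,r}-D_{i-1,r}$ is a sum of independent variables in $\{0,\pm1\}$, each nonzero with probability at most $g_{\lambda_j}(1)$. Its variance is at most $n$. Thus
$$\mathbb E|\hat y_{i,r}-y_{i,r}|\le6K\sqrt n.\tag{5}$$

*Extrapolating.* We have $Mh_i\le2$ and hence $M\le8d/s$. Recall that $0\le1-T_a(z)\le\min(2,a^2(1-z))$ on $[0,1]$. Also $\mathbb EZ_M^4\le3M^2$ and $\Pr(|Z_M|>d)\le2e^{-d^2/(2M)}$. By Cauchy–Schwarz,
$$
\begin{aligned}
|z_j^M-P_M(z_j)|&\le\mathbb E\big[\min(2,Z_M^2\lambda_jh_i)\,\mathbf 1(|Z_M|>d)\big]\\
&\le\min(2,2\sqrt3\lambda_j)\,\sqrt2\,e^{-ds/32}\ \le\ \frac{5\min(1,\lambda_j)}{d}.
\end{aligned}
$$
The contribution of customer $j$ to $\mathbb EG_i(t)$ is $z_j^{d+1}g_{\lambda_j}(t)$. This differs from $z_j(z_j^d-z_j^M)$ by at most $z_j^{d+1}(1-z_j)\le\min(1,\lambda_j)/d$. Combining these bounds with (1), (4) and (5) gives
$$\mathbb E\sum_i\sup_t|\hat G_i(t)-\mathbb EG_i(t)|\le\frac{12n}{d}+6K^2d\,e^d\sqrt n=O(n/\ln n).$$

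*The survivors.* We have $G_i(t)-\mathbb EG_i(t)=\sum_j\xi_jg_{\lambda_j}(t)$, where the $\xi_j$ are independent centered survival indicators with total variance at most $n$. Order the customers by decreasing rate. Summation by parts bounds the absolute value of this sum, for all $t$, by the largest absolute partial sum of the $\xi_j$. By Doob's inequality, its expectation is at most $2\sqrt n$. □

**Earning.** A markdown $\mu$ supported on the grid has expected revenue $\sum_i\int_0^{q_i}G_i(\mu[y,q_i])\,dy$ from the set $J$ of survivors. The procedure $\mathrm{Earn}$ substitutes for each $G_i$ the least continuous concave majorant of $\hat G_i$. Since $G_i$ is concave, taking the majorant does not increase the uniform error. The procedure solves the resulting concave program for the remaining time $T$ and posts the solution.

Rounding a markdown down to the grid reduces each buyer's payment by at most $1/K$. So $\mathrm{Earn}$ collects in expectation at least
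$$\mathbb E\,V(J,T)-O(n/\ln n)-n/K,\tag{6}$$
and the last term is absent for a menu.

### 4.2 The Cost of Reaching Low Prices

The *surplus* of a buyer is her valuation minus her payment. The next lemma bounds the cost of an experiment by its length and the surplus it gives away, however many customers it removes.

**Lemma 4.4 (Regret Decomposition).** *Let $a\le\tau\le1$ be stopping times with $a\le1/2$. Suppose that $a=0$ or that the policy agrees with an optimal markdown until $a$. Let $W$ be the total surplus of the buyers in $(a,\tau]$, and let $J_t$ be the set of customers left at time $t$. Then*
$$\mathrm{OPT}(\mathcal I)\le\mathbb E\big[\text{revenue until }\tau+V(J_\tau,1-\tau)\big]+\mathbb EW+2n\,\mathbb E[\tau-a].$$

*Proof.* By memorylessness, $\mathrm{OPT}(\mathcal I)\le\mathbb E[\text{revenue until }a+V(J_a,1-a)]$. Next,
$$V(J_a,1-a)\le V(J_\tau,1-a)+\sum_{j\in J_a\setminus J_\tau}v_j,$$
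and the last sum equals the revenue in $(a,\tau]$ plus $W$. Finally, (2) gives $V(J_\tau,1-a)-V(J_\tau,1-\tau)\le n(\tau-a)/(1-a)$. □

The procedure $\mathrm{Sweep}(L,u)$ draws $\ln U$ uniformly from $[\ln u-L,\ln u]$ and opens a window of length $U$. When time $b$ remains in the window, it posts the price
$$1-\frac1L\ln\frac Ub .$$
The price reaches $0$ with time $Ue^{-L}\ge ue^{-2L}$ left. This last part of the window is the *tail*, and it may be filled with any prices.

**Lemma 4.5 (Surplus of a Sweep).** *The expected surplus that a customer of type $(v,\lambda)$ obtains during the window is at most $\min\big(\pi^2/(6L^2),\,\lambda u\big)$.*

*Proof.* She visits during the window with probability at most $\lambda u$. For the other bound, assume $\lambda>0$ and put $b(p)=Ue^{-L(1-p)}$. To buy at a price below $y<v$, she must stay away while the price falls from $v$ to $y$, and then visit during the remaining time $b(y)$. Given $U$, her expected surplus is therefore at most
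$$\int_0^v\big(e^{-\lambda(b(v)-b(y))}-e^{-\lambda b(v)}\big)\,dy.$$
The density of $U$ is at most $1/(LU)$. Frullani's formula $\int_0^\infty(e^{-\alpha U}-e^{-\beta U})\,dU/U=\ln(\beta/\alpha)$ then bounds the average over $U$ by
$$\frac1L\int_0^v\ln\frac1{1-e^{-L(v-y)}}\,dy\le\frac1{L^2}\sum_{r\ge1}\frac1{r^2}=\frac{\pi^2}{6L^2}.\qquad\square$$

**Algorithm 1: Sweep, Measure, Earn.** The input is the integer $m$.

1. Set $\ell=\ln m$, $K=\lceil\ell^3\rceil$, $u=\ell^{-4}$ and $L=\frac12\ln(u/s_0)$.
2. Run $\mathrm{Sweep}(L,u)$, and fill its tail with $\mathrm{Measure}$.
3. Run $\mathrm{Earn}$ for the rest of the season.

**Proposition 4.6 (Known Scale).** *Under (3), Algorithm 1 has regret at most $(2\pi^2/3+o(1))\,n/(\ln\ln n)^2$.*

*Proof.* We have $\ell=\ln\ln n+O(1)$ and $L=(\frac12+o(1))\ell$. The tail has length at least $ue^{-2L}=s_0$. Lemma 4.4 with $a=0$ and $\tau=U$, together with (6), bounds the regret by $\mathbb EW+O(n/\ell^3)$.

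At most $n/(1-e^{-\ell})$ customers have $\lambda_j\ge\ell$. By Lemma 4.5, their total expected surplus is at most $(1+o(1))\,n\pi^2/(6L^2)$. By (1), the other customers contribute at most $\sum_{j:\lambda_j<\ell}\lambda_ju\le2n\ell u=2n/\ell^3$. □

### 4.3 Unknown Market Size

It remains to find $m$. We do so with preliminary sweeps of negligible cost.

*Proof of Theorem 4.1.* Run $\mathrm{Sweep}(m,e^{-m})$ for $m=\dots,4,3,2$ in this order, with price $0$ in the tails. These windows accumulate at time $0$ and have total length below $1/4$. Stop at the end of the first sweep $m$ for which cumulative sales are at least $e^m$, or after $m=2$. This is well defined because the pool is finite. Run Algorithm 1 with the final index $\hat m$ on the remaining horizon, rescaled to length one. If $\hat m$ is too small for its parameters to be defined, post any price.

Let $m_0=\lceil\frac15\ln N\rceil$. Sweep $m_0$ exposes every customer for time at least $e^{-3m_0}$. The number of thresholds below this value has mean at least $Ne^{-3m_0}\ge e^{-3}N^{2/5}$, and its variance is at most its mean. Since $e^{m_0}\le eN^{1/5}$, Chebyshev's inequality gives $\Pr(\hat m<m_0)=O(N^{-2/5})$. Markov's inequality gives $\Pr(\hat m>2\ln N)\le1/N$. Hence (3) holds with $n=N$, except with probability $O(N^{-2/5})$.

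Let $\tau$ be the end of sweep $\max(\hat m,m_0)$, so that $\tau\le2e^{-m_0}$. Summing Lemma 4.5 over $m\ge m_0$ bounds the expected surplus of customer $j$ before $\tau$ by $O(\min(1,\lambda_j)/m_0)$. By Lemma 4.4 and (1), this period costs $O(N/\ln N)$.

When (3) holds, Proposition 4.6 applies to the remaining instance, whose reach is at most $N$. Otherwise the further loss is at most $N$. □

### 4.4 The Case of $k$ Price Levels

On a menu, the sweep becomes a geometric sequence of holding times. Holding the top price is almost free as long as it sells quickly, which leaves $k-1$ steps to pay for.

*Proof of Theorem 4.2.* Let $n$ be the number of customers. Put $m=\lceil\ln n\rceil$, $\rho=s_0^{1/(k-1)}$ and $\delta=p_1-p_2$. For large $n$ we have $\rho\le1/6$. The policy has three steps.

1. Post $p_1$ in periods of length $\rho$, until a period has fewer than $3n\rho/\delta$ sales. This step ends at a time $a_0\le1/3+\rho$.
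2. Open a window of length $\rho$. For $1<i<k$, post $p_i$ while the time left in the window lies in $(\rho^i,\rho^{i-1}]$. Use the last $\rho^{k-1}=s_0$ for $\mathrm{Measure}$.
3. Run $\mathrm{Earn}$.

*Time.* Let $\mu^*$ be an optimal markdown and $t^*$ its time at $p_1$. Put $a=\min(a_0,t^*)$ and $\tau=a_0+\rho$. If $t^*>1/2$, then $\tau-a=\rho$.

Suppose $t^*\le1/2$, and let $H(t)=\sum_{j:v_j=p_1}g_{\lambda_j}(t)$. Replace $\mu^*$ by $(1-\theta)\mu^*$ plus time $\theta$ at $p_1$. In the integrals defining $R$, the levels $y>p_2$ gain $\delta[H(t^*+\theta(1-t^*))-H(t^*)]$. By (2), the other levels lose at most $\theta n$. Optimality therefore gives $H'(t^*)\le2n/\delta$.

Let $Y_r$ count the thresholds of top-valuation customers in $((r-1)\rho,r\rho]$. The means $\mathbb EY_r$ are non-increasing, and $\sum_r\mathrm{Var}\,Y_r\le n$. For the first period that starts at or after $t^*$, we have $\mathbb EY_r\le2n\rho/\delta$. By Chebyshev's inequality, Step 1 continues beyond this period with probability at most $1/(n\rho^2)$. Hence $\mathbb E[\tau-a]=O(\rho)$.

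*Surplus.* Step 1 gives away no surplus. If its last period is $r$, then $Y_{r+1}$ top-valuation customers buy in the window, and
$$Y_{r+1}\le Y_r+2\sup_{r'}|Y_{r'}-\mathbb EY_{r'}|.$$
The expectation of the right side is at most $3n\rho/\delta+2\sqrt n$.

A customer with valuation $p_i$, $1<i<k$, obtains surplus in the window with probability at most $e^{-\lambda(\rho^{i-1}-\rho^i)}\lambda\rho^i\le\rho$. A customer with valuation $p_k$ obtains none. Lemma 4.4 and (6) now give regret $O(n\rho)$. □

## 5 Lower Bound on Regret

We now prove the converse results. Throughout this section, $n$ is the number of customers and $\ell=\ln\ln n$.

**Theorem 5.1 (Exact Minimax Regret).**
$$\mathrm{Regret}_n([0,1])=\Big(\frac{2\pi^2}{3}+o(1)\Big)\frac n{(\ln\ln n)^2}.$$

**Theorem 5.2 (Lower Bound for a Menu).** *For a fixed menu of $k$ prices, $\mathrm{Regret}_n(\mathcal P)=\Omega\big(n(\ln n)^{-1/(k-1)}\big)$.*

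We build two markets that can be told apart only by posting a low price for a time of order $1/\ln n$. We then add the same customers to both markets, chosen so that every way of running this test is costly.

### 5.1 Two Markets That Look Alike

**Lemma 5.3 (Indistinguishable Rates).** *Fix $\varepsilon\in(0,1/2)$. There are laws $\nu_+,\nu_-$ for the rate, supported on $O(\ln n)$ points, and a number $s=\Theta(1/\ln n)$, such that*

*(a) $\nu_+\{1\}\ge1-\varepsilon$ and $\nu_-\{0\}\ge1-\varepsilon$;*

*(b) if $\lambda\sim\nu_\pm$ and $E\sim\mathrm{Exp}(\lambda)$, the two laws of $\min(E,s)$ are within total variation distance $2/n^2$.*

*Proof.* Let $d=\lceil2\ln n\rceil$ and $\kappa=4/\varepsilon$. Let $\omega_0,\dots,\omega_d$ be the Lagrange weights satisfying $f(1)=\sum_i\omega_if(\kappa i^2)$ for all polynomials $f$ of degree at most $d$. For $i\ge1$,
$$|\omega_i|\le\frac1{\kappa i^2}\prod_{1\le j\le d,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac1{\kappa i^2}\cdot\frac{2(d!)^2}{(d-i)!(d+i)!}\le\frac2{\kappa i^2}.$$
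Hence $\sum_{i\ge1}|\omega_i|\le\varepsilon$ and $\omega_0>0$.

Consider the signed measure with mass $1$ at $1$ and mass $-\omega_i$ at $\kappa i^2$. Its positive and negative parts have equal mass, which lies in $[1,1+\varepsilon]$. Normalize them to obtain $\nu_+$ and $\nu_-$. These satisfy (a) and have equal moments up to order $d$.

Let $f_\pm(t)=\int\lambda e^{-\lambda t}\,d\nu_\pm$ be the threshold densities, and take $s=1/(e^2\kappa d)$. Taylor's theorem in $\lambda$ gives
$$\int_0^s|f_+-f_-|\le\frac{2(\kappa d^2s)^{d+1}}{(d+1)!}\le2e^{-(d+1)}\le\frac2{n^2}.$$
This integral bounds the distance in (b). □

For a law $Q$ on types, put
$$F_Q(x)=\mathbb E_QF_{v,\lambda}(x),\qquad \mathrm{Loss}_Q(x)=\sup_{x'}F_Q(x')-F_Q(x).$$
From now on, $\mu'$ and $\mu''$ are the occupation measures of a path on $[0,1/3]$ and $(1/3,1]$. The next lemma reduces adaptive policies to deterministic paths.

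**Lemma 5.4 (Reduction to Paths).** *Let $Q_+$ and $Q_-$ each be supported on at most $\Gamma$ types. Suppose they are the same mixture, except that one component, with valuation $p$, has rate law $\nu_+$ or $\nu_-$ respectively. Say that a path explores if $\mu'[0,p]\ge s$. Suppose every exploring path has $\mathrm{Loss}_{Q_-}\ge r_->0$, and every other path has $\mathrm{Loss}_{Q_+}\ge r_+>0$. Then*
$$\mathrm{Regret}_n(\mathcal P)\ge\frac{n-2}{1/r_-+1/r_+}-3\sqrt{\Gamma n}.$$

*Proof.* Fix a policy $X$, and draw $n$ types independently from $Q\in\{Q_+,Q_-\}$. Condition on the types, and consider the $n'$ customers of one type $(v,\lambda)$. Let $A_t$ be $\lambda$ times their exposure at time $t$. Let $Y(a)$ count those with $\lambda E_j\ge a$.

Their expected total payment is $\mathbb E\int X_tY(A_t)\,dA_t$, whereas $F_{v,\lambda}(X)=\int X_te^{-A_t}\,dA_t$. So this payment differs from $n'\,\mathbb EF_{v,\lambda}(X)$ by at most
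$$\int_0^\infty\mathbb E|Y(a)-n'e^{-a}|\,da\le\int_0^\infty\sqrt{n'e^{-a}}\,da=2\sqrt{n'}.$$
Summing over types gives at most $2\sqrt{\Gamma n}$. Replacing the type counts by their means costs at most a further $\sqrt{\Gamma n}$ in expectation. Since $\mathbb E\,\mathrm{OPT}\ge n\sup_xF_Q(x)$, the worst-case regret of $X$ is at least
$$n\,\mathbb E\,\mathrm{Loss}_Q(X)-3\sqrt{\Gamma n}.$$

Whether $X$ explores is determined by the seed, the valuations and the thresholds, with the thresholds in the special component truncated at $s$. By Lemma 5.3(b),
$$\Pr\nolimits_-(X\text{ explores})+\Pr\nolimits_+(X\text{ does not explore})\ge1-2/n.$$
These two probabilities are at most $\mathbb E_-\mathrm{Loss}_{Q_-}(X)/r_-$ and $\mathbb E_+\mathrm{Loss}_{Q_+}(X)/r_+$, which proves the claim. □

### 5.2 The Case of $k$ Price Levels

Fix prices $p_1>\dots>p_k>0$ in $\mathcal P$, with $p_1=\max\mathcal P$. Let $\beta$ be the minimum of $p_k$ and the consecutive gaps. Put $\alpha=\beta/100$ and $\gamma=\alpha^2/k$, and apply Lemma 5.3 with $\varepsilon=\alpha^2$. For a small $\rho>0$, let $\sigma_i=\rho^{i-1}$. Define two laws $B_\pm$ as follows.

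| Valuation | Mass | Rate |
|---|---|---|
| $p_1$ | $\alpha$ | $1/\sigma_1=1$ |
| $p_i$ for $1<i<k$ | $\gamma$ each | $1/\sigma_i$ |
| $p_k$ | the rest | drawn from $\nu_\pm$ |

To test the lowest price cheaply, the seller must first sell to the level above it. Doing that cheaply requires first selling to the next level up, and so on.

**Lemma 5.5 (Chain of Time Scales).** *There is $c>0$, depending only on $p_1,\dots,p_k$, such that the following hold for all sufficiently small $\rho$.*

*(a) If $\mu'[0,p_k]\le1/30$, then $\mathrm{Loss}_{B_+}(x)\ge c$.*

*(b) If $\mu'[0,p_i]\ge\sigma_i$ for some $i\ge2$, then $\mathrm{Loss}_{B_-}(x)\ge c\rho$.*

*Proof.* Rounding prices up to $\{p_1,\dots,p_k\}$ preserves all exposures and does not reduce revenue. So assume that $x$ uses only these prices, and let $t_i$ be its total time at $p_i$.

For (a), we have $t_k\le0.7$. The type $(p_k,1)$ has mass at least $1-3\alpha$ under $B_+$. Comparison with the constant price $p_k$ gives a loss of at least
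$$(1-3\alpha)\beta(e^{-0.7}-e^{-1})-3\alpha>0.$$

For (b), there are three cases.

*Case 1: $t_1<2/3$.* Under $B_-$, the customers with positive rate and valuation below $p_1$ have mass at most $2\alpha^2$. Comparison with the constant price $p_1$ gives a loss of at least $\alpha\beta(e^{-2/3}-e^{-1})-2\alpha^2>0$.

*Case 2: $t_j<2\sigma_j$ for some $1<j<k$.* Add time $\sigma_j$ at $p_j$ to $\mu$. On the levels $y\in(p_{j+1},p_j]$, this raises $\mathbb E_{B_-}R_{v,\lambda}$ by at least $\gamma\beta(e^{-2}-e^{-3})$. By (2), rescaling to length one loses at most $\rho$. By Lemma 3.1(a), the loss of $x$ is at least a positive constant when $\rho$ is small.

*Case 3: neither of the above.* Let $i\ge2$ be the least index with $\mu'[0,p_i]\ge\sigma_i$, and put $j=i-1$. Then $\mu'\{p_j\}\le\sigma_j$ and $\mu''\{p_j\}\ge\sigma_j/3$. Apply Lemma 3.1(b) to the type $(p_j,1/\sigma_j)$ on the levels $y\in(p_i,p_j]$, and Lemma 3.1(a) to all other types. This shows that sorting $x$ into a markdown gains at least
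$$\gamma\beta\,e^{-1}(1-e^{-\rho})(1-e^{-1/3}).\qquad\square$$

*Proof of Theorem 5.2.* Take $\rho=s^{1/(k-1)}$, so that $\sigma_k=s$. For large $n$, Lemma 5.4 applies to $B_\pm$ with $p=p_k$, $r_-=c\rho$, $r_+=c$ and $\Gamma=O(\ln n)$. □

### 5.3 The Sharp Constant

With a continuum of prices, we can replace most of the chain by a narrow band of types along which $\ln\lambda$ is approximately linear in $v$. The seller's exposure curve has to cross this band. Convexity will show that, in the limit, the cheapest crossing has the logarithmic slope used in Algorithm 1.

**Lemma 5.6 (Cost of Crossing a Band).** *Fix $0<v_-<v_+<1$ and $\eta\in(0,1)$, and let $s=\Theta(1/\ln n)$. For large $n$, there is a law $Q^*$ on $O(\ell^7)$ types, all with rate at least $\ell^6$, with the following property. Every path with $\mu'[0,v_+]\le\ell^{-7}$ and $\mu'[0,v_-]\ge s$ satisfies*
$$\mathbb E_{Q^*}[v]-F_{Q^*}(x)\ge(1-\eta)(v_+-v_-)\frac{2\pi^2}{3\ell^2}.$$

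*Proof.* Fix a large constant $A>6$. Put $\lambda_0=\ell^7e^{-A^2}$ and $\Lambda=\ln(1/(\lambda_0s))=(1+o(1))\ell$. Draw $u$ uniformly from $[0,\Lambda]$ and, independently, $\xi$ uniformly from $[0,A^2]$. Let $Q$ be the law of the type
$$v(u)=v_+-(v_+-v_-)\frac u\Lambda,\qquad\lambda=\lambda_0e^{u+\xi}.$$
We prove the bound for $Q$ and discretize at the end.

*Step 1: Change of variables.* Define $\zeta(u)=-\ln\big(\lambda_0\,\mu'[0,v(u)]\big)$. This function is finite and non-decreasing, with $\zeta(0)\ge A^2$ and $\zeta(\Lambda)\le\Lambda$. For $\Delta\ge0$, let
$$\Phi_A(\Delta)=\int_{-A}^A\Big[\exp\big(-e^\theta(1-e^{-\Delta})\big)-\exp(-e^\theta)\Big]d\theta .$$
The function $\Phi_A$ is non-negative, decreasing and convex. By Frullani's formula, it increases to $-\ln(1-e^{-\Delta})$ as $A\to\infty$. Monotone convergence gives
$$I_A:=\int_0^A\Phi_A(\Delta)\,d\Delta\ \longrightarrow\ \frac{\pi^2}{6}.\tag{7}$$

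Call $u$ *good* if $A\le\zeta(u)-u\le A^2-A$. In Lemma 3.1(c), substitute $y=v(u+h)$ and $\theta=\xi+u-\zeta(u)$, so that $\lambda\mu'[0,v(u)]=e^\theta$. For almost every $h$, the quantity $\phi(y)$ equals the integrand of $\Phi_A$ with $\Delta=\zeta(u+h)-\zeta(u)$. If $u$ is good, then $\theta$ covers $[-A,A]$ as $\xi$ ranges over $[0,A^2]$. Therefore
$$\mathbb E_Q[v]-F_Q(x)\ge\frac{v_+-v_-}{A^2\Lambda^2}\int_{u\text{ good}}\int_0^{\Lambda-u}\Phi_A\big(\zeta(u+h)-\zeta(u)\big)\,dh\,du.\tag{8}$$

*Step 2: Locating the crossing.* Let
$$u_2=\inf\{u:\zeta(u)-u<A\},\qquad u_1=\sup\{u\le u_2:\zeta(u)-u>A^2-A\}.$$
The first set contains $\Lambda$ and the second contains $0$. Every point of $(u_1,u_2)$ is good. Monotonicity of $\zeta$ gives $u_1+A^2-A\le u_2+A$, and on $(u_1,u_2)$ the function $\zeta$ lies between these two numbers. So it varies there by at most
$$Z=u_2-u_1-A^2+2A\ge0.$$
Put $S=u_2-u_1-4A=Z+A^2-6A$ and $q=Z/S\in[0,1)$. Then $S=(A^2-6A)/(1-q)$.

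*Step 3: Convexity.* For $0\le h\le4A$,
$$\int_{u_1}^{u_1+S}\big(\zeta(u+h)-\zeta(u)\big)\,du=\int_{u_1+S}^{u_1+S+h}\zeta-\int_{u_1}^{u_1+h}\zeta\ \le\ hZ.$$
Let $\bar q=\max(q,1/4)$, and note that $\bar q(1-q)\le1/4$. By Jensen's inequality and the monotonicity of $\Phi_A$, the double integral in (8) is at least
$$S\int_0^{4A}\Phi_A(\bar qh)\,dh\ \ge\ \frac{A^2-6A}{\bar q(1-q)}\,I_A\ \ge\ 4(A^2-6A)I_A.$$
We conclude that
$$\mathbb E_Q[v]-F_Q(x)\ge\frac{4(v_+-v_-)(1-6/A)I_A}{\Lambda^2}.\tag{9}$$

*Step 4: Discretization.* Take an equally spaced grid of $\lceil\ell^3\rceil+1$ points in $[v_-,v_+]$, including both endpoints. Obtain $Q^*$ from $Q$ by rounding $v$ down to this grid and $\ln\lambda$ up to a multiple of $\ell^{-3}$. This law has $O(\ell^7)$ types, and its rates are at least $\lambda_0\ge\ell^6$ for large $n$.

Let $\tilde x$ be the path $x$ with its prices in $[v_-,v_+]$ rounded up to the grid. It satisfies the same two hypotheses as $x$. A rounded valuation accepts $x_t$ exactly when the original valuation accepts $\tilde x_t$. Rounding a rate changes the law of the threshold by at most $\ell^{-3}$ in total variation. Thus
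$$F_{Q^*}(x)\le F_Q(\tilde x)+\ell^{-3},\qquad \mathbb E_{Q^*}[v]\ge\mathbb E_Q[v]-\ell^{-3}.$$
Apply (9) to $\tilde x$. By (7), the lemma follows when $A$ is large enough in terms of $\eta$. □

*Proof of Theorem 5.1.* The upper bound is Proposition 4.6 with $m=\lceil\ln n\rceil$.

For the lower bound, fix $\eta\in(0,1/4)$ and nine prices
$$1=p_1>\dots>p_8=1-\eta>p_9=\eta .$$
Build $B_\pm$ on these prices with $\rho=1/\ell$. Take $Q^*$ from Lemma 5.6 with $v_+=p_8$ and $v_-=p_9$. Set $Q_\pm=\eta B_\pm+(1-\eta)Q^*$.

An informed seller can collect almost the full valuations of the band. Take an optimal markdown for $B_\pm$, scale it by $1-\ell^{-3}$, and add $\ell^{-3}$ times Lebesgue measure on $[0,1]$. By (2), the revenue from $B_\pm$ falls by at most $\ell^{-3}$. Each type in $Q^*$ has expected payment at least
$$\int_0^v g_\lambda\big(\ell^{-3}(v-y)\big)\,dy\ge v-\ell^3/\lambda\ge v-\ell^{-3}.$$
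Hence every path satisfies
$$\mathrm{Loss}_{Q_\pm}(x)\ge\eta\,\mathrm{Loss}_{B_\pm}(x)+(1-\eta)\big(\mathbb E_{Q^*}[v]-F_{Q^*}(x)\big)-\ell^{-3},$$
where the first two terms are non-negative. For large $n$, we consider three kinds of path, with exploration defined by $p=p_9$.

- If $x$ does not explore, Lemma 5.5(a) gives $\mathrm{Loss}_{Q_+}(x)\ge r_+:=c\eta/2$.
- If $x$ explores and $\mu'[0,p_8]<\ell^{-7}$, Lemma 5.6 gives
$$\mathrm{Loss}_{Q_-}(x)\ge r_-:=(1-\eta)^2(1-2\eta)\frac{2\pi^2}{3\ell^2}-\ell^{-3}.$$
- If $x$ explores and $\mu'[0,p_8]\ge\ell^{-7}=\sigma_8$, Lemma 5.5(b) gives $\mathrm{Loss}_{Q_-}(x)\ge c\eta/\ell-\ell^{-3}\ge r_-$.

Apply Lemma 5.4 with $\Gamma=O(\ln n)$. Since $r_-/r_+\to0$,
$$\liminf_{n\to\infty}\frac{(\ln\ln n)^2}{n}\,\mathrm{Regret}_n([0,1])\ge(1-\eta)^2(1-2\eta)\frac{2\pi^2}{3}.$$
Letting $\eta\to0$ completes the proof. □

## References

[Agrawal et al., 2021] Agrawal, S., Yin, S., and Zeevi, A. (2021). Dynamic pricing and learning under the Bass model. arXiv:2103.05199.

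[Besbes and Zeevi, 2009] Besbes, O. and Zeevi, A. (2009). Dynamic pricing without knowing the demand function: Risk bounds and near-optimal algorithms. *Operations Research*, 57(6):1407–1420.

[Birge et al., 2025] Birge, J. R., Chen, H., and Keskin, N. B. (2025). Markdown policies for demand learning with forward-looking customers. *Operations Research*, 73(5):2550–2566.

[Brown and Nair, 1988] Brown, T. C. and Nair, M. G. (1988). A simple proof of the multivariate random time change theorem for point processes. *Journal of Applied Probability*, 25(1):210–214.

[Cui et al., 2023] Cui, T., Jia, S., and Lavastida, T. (2023). From stream to pool: Dynamic pricing beyond i.i.d. arrivals. arXiv:2310.19220. Revised as *From stream to pool: Pricing under the law of diminishing marginal utility*.

[Good and Toulmin, 1956] Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43:45–63.

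[Kao et al., 1996] Kao, M.-Y., Reif, J. H., and Tate, S. R. (1996). Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. *Information and Computation*, 131(1):63–79.

[Kleinberg and Leighton, 2003] Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, pages 594–605.

[Moon et al., 2018] Moon, K., Bimpikis, K., and Mendelson, H. (2018). Randomized markdowns and online monitoring. *Management Science*, 64(3):1271–1290.

[Newman and Rivlin, 1976] Newman, D. J. and Rivlin, T. J. (1976). Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*, 14:451–455.

[Orlitsky et al., 2016] Orlitsky, A., Suresh, A. T., and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113(47):13283–13288.

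[Sachdeva and Vishnoi, 2013] Sachdeva, S. and Vishnoi, N. K. (2013). Approximation theory and the design of fast algorithms. arXiv:1309.4882.

[Wu and Yang, 2019] Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2):857–883.
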